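# Capacity and Optimal Base of Non-Coherent Over-the-Air Computation with Balanced Number Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balanced numerals, each sent by activating one subcarrier, allow a server with $R$ antennas to average the data of $K$ devices without channel state information. We ask which base should be used when the sum must be exact, and whether any other code does better. Let $L=\ln(K/\sqrt R)$. For $\ln^3K\ll R\ll K^2$, we show that the computation capacity in Rayleigh fading is asymptotic to $\sqrt{RL/8}/K$ nats per subcarrier. Balanced numerals with an arithmetic check attain it, and the optimal base is asymptotic to $K\sqrt{8L/R}$. One round of feedback doubles the capacity, and further feedback gives no first-order gain. For $R\le\ln^3K$, the capacity follows a different law, $R^{2/3}/K$ up to powers of $\ln\ln K$, and the gain from feedback can be unbounded. The converses hold for all codes.

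## I. Introduction

Over-the-air computation (OAC) uses the superposition of wireless signals to deliver a function of distributed data to an edge server (ES). In the scheme of Şahin [1], each edge device (ED) writes its gradients in a balanced number system with base $\beta$, and each numeral selects a subcarrier. The ES estimates the number of EDs on each subcarrier from the received energy. No channel knowledge is needed, but fading leaves an error that additional numerals do not remove.

The numbers being estimated are integers, and they shrink as the base grows. A large base therefore lets the ES round the fading away, at the price of $\beta-1$ subcarriers for $\ln\beta$ nats. This suggests a question: *which base delivers the exact sum with the fewest subcarriers, and can any other code use fewer?*

### A. Related Work

*1) Non-coherent OAC:* Energy-based aggregation is studied in [2], and recent work compares unbiased energy mappings and their fading variance [3], [4]. In [5], a lower bound is derived for a class of random activation rules. These studies concern approximate sums. Sending a value through a resource index is type-based multiple access [6]. In [7], the resulting counts are rounded under ideal channel compensation. In [8], balanced numerals are combined with lattice codes for an additive-noise channel.

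*2) Computation capacity:* Structured codes for sums originate in [9], and [10] develops them for multiple-access channels together with cut-set bounds. For a two-user erasure channel, [11] gives a sharper converse and shows that feedback helps. We are not aware of published matching bounds for the channel in [1].

*3) Techniques:* Our scheme uses arithmetic (AN) codes [12] and decision feedback [13]. As in Sato's bound [14], our converses choose an unfavorable joint distribution. Lemma 3 is an entropy form of the spread lemma from the sunflower problem [15], [16]. Its proof combines a second-moment calculation as in [17], a density-restoring partition [18], and a sequential coupling [19].

### B. Contributions

**Capacity and optimal base:** For $\ln^3K\ll R\ll K^2$, we determine the capacity with its leading constant. The modulation of [1] attains it at an asymptotically unique base (Theorem 1).

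**Value of feedback:** We determine the feedback capacity for $\ln K\ll R\ll K^2$ (Theorem 2). It meets the cut-set bound, which is therefore loose by a factor of two in the setting of Theorem 1.

**A second scaling law:** For $R\le\ln^3K$, rare overloaded subcarriers limit every code without feedback. The capacity is then $R^{2/3}/K$ up to powers of $\ln\ln K$ (Theorem 3).

*Organization:* Section II gives the model, Section III the scheme, and Section IV the theorems. Section V concludes. The converses are proved in the appendices.

*Notation:* Entropy $H$, mutual information $I$, and divergence $D(\cdot\|\cdot)$ are in nats. The unit-rate gamma distribution with shape $n$ is $\mathrm{Gamma}(n)$. We write $x\ll y$ for $x/y\to0$ and $\|Y\|_q=(\mathbb E|Y|^q)^{1/q}$.

## II. Preliminaries and System Model

### A. Signal Model

On subcarrier $j\in\{1,\dots,N\}$, the ES receives
$$\mathbf r_j=\sum_{k=1}^K\mathbf h_{kj}t_{kj}+\mathbf n_j .$$
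The vectors $\mathbf h_{kj}\sim\mathcal{CN}(\mathbf 0,\mathbf I_R)$ and $\mathbf n_j\sim\mathcal{CN}(\mathbf 0,\sigma^2\mathbf I_R)$ are mutually independent and unknown to all parties.

We call $X_{kj}=|t_{kj}|^2$ a *pulse* and require $X_{kj}\le E_{\max}$, where $1\le E_{\max}\le K^\alpha$. The constants $\alpha$ and $\sigma^2>0$ are arbitrary and fixed. With $S_j=\sigma^2+\sum_kX_{kj}$, a sufficient statistic is
$$\|\mathbf r_j\|^2=S_j\Gamma_j,\qquad \Gamma_j\sim\mathrm{Gamma}(R).$$

### B. Computation Model

The $k$th ED holds a quantized gradient $W_k\in\{0,\dots,2^b-1\}^Q$, which contains $B=Qb\ln2$ nats. As in the Bayesian analysis of [1], the data are independent and uniform. The ES must output $\sum_kW_k$, with error probability $\delta$. The encoders may differ, code across entries, and use private or shared randomness.

The capacity $C$ is the supremum of the rates $B/N$ attainable with $\delta\to0$ as $Q\to\infty$. The feedback capacity $C_{\rm fb}$ is defined in the same way, except that $t_{kj}$ may also depend on $\mathbf r_1,\dots,\mathbf r_{j-1}$. All our bounds hold for every $b\ge1$.

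### C. Balanced Number Systems

For odd $\beta$, every integer of magnitude less than $\beta^D/2$ has a unique expansion $\sum_{i<D}d_i\beta^i$ with $|d_i|\le(\beta-1)/2$. In [1], each position $i$ has one subcarrier per non-zero symbol. An ED activates the subcarrier of its numeral $d_i$. We use unit pulses, so $S_j=K_j+\sigma^2$, where $K_j$ counts the EDs active on subcarrier $j$.

## III. Proposed OAC Scheme

### A. Key Observation

With uniform numerals, the mean count is $\lambda=K/\beta$. Rounding its estimate fails with probability roughly $e^{-R/(8\lambda^2)}$. Correction is cheap when most positions are free of errors, that is, when $\beta e^{-R/(8\lambda^2)}\ll1$. This heuristic points to the base
$$\beta^*=K\sqrt{8L/R},\qquad L=\ln(K/\sqrt R).$$
The remaining errors can be corrected within the number system, because a sum of multiples of $A$ is a multiple of $A$.

**Example 1.** Let $\beta=5$ and $D=3$. A unit error in one count changes the decoded sum by one of $\pm1,\pm2,\pm5,\pm10,\pm25,\pm50$. These values are non-zero and distinct modulo $A=19$. Two EDs holding $3$ and $-1$ send $57=(2,1,2)$ and $-19=(-1,1,1)$. If the middle count is read as three, the ES obtains $43\equiv5\pmod{19}$. It outputs the correct sum $(43-5)/19=2$.

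### B. Transmitter and Receiver

Consider a group of at most $K'$ EDs and a target load $\lambda$, with $x=K'/\lambda\to\infty$. Set
$$s=\lfloor\log_2(x/\ln x)\rfloor,\qquad v=\lceil x/2^s\rceil,\qquad \beta=v2^s+1 .$$
Then $\beta\sim K'/\lambda$, $s\ln2\sim\ln\beta$, and $K'/(\beta-1)\le\lambda$. The ES estimates each count separately by an integer in $[0,K']$, with error $e_j$.

**Lemma 1.** *Fix $\gamma>0$. Suppose that, whenever the count is binomial with mean at most $\lambda$,*
$$\Pr(e_j\ne0)\le\beta^{-1-\gamma},\qquad \|e_j\|_q=O(1)\ \text{ for each fixed }q. \tag{1}$$
*Then the sum of the group can be computed with vanishing error probability at $(1-o(1))\ln\beta$ nats per position.*

*Proof.* Hölder's inequality gives $\mathbb E|e_j|\le\eta/\beta$ with $\eta=\beta^{-\gamma/2}$. Over $D$ independent, identically distributed positions, the error vector therefore has $\ell_1$-norm at most $2\eta D$ with probability tending to one. The set $\mathcal B$ of such integer vectors satisfies
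$$|\mathcal B|\le\big(2e(1+\beta/(2\eta))\big)^{2\eta D}=:e^{\kappa D},\qquad\kappa=o(1).$$

Any $m$ distinct integers of magnitude at most $M$ remain distinct modulo some $A\le m^2\log_2(2M)+7$. Indeed, $\operatorname{lcm}(1,\dots,n)\ge2^n$ for $n\ge7$ [20], so some such $A$ does not divide the product of their differences.

*Step 1: one long integer.* Each $e\in\mathcal B$ changes the sum decoded from the counts by an integer $\Delta(e)$. Choose $A$ to separate the values $\Delta(e)-w\beta^D$, for $e\in\mathcal B$ and $0\le w\le K'$. We can take $\ln A\le2\kappa D+O(\ln D)$.

An ED holding any integer $0\le x_k<\beta^D/A$ sends the numerals of $Ax_k+u_k$, reduced modulo $\beta^D$ to the balanced range. The dithers $u_k$ are independent, uniform on that range, and known to the ES. Hence the numerals are independent and uniform.

After subtracting the dithers, the ES has $A\sum_kx_k+\Delta(e)-w\beta^D$ for some $0\le w\le K'$. The residue modulo $A$ identifies the offset, and hence the sum. This carries $D(\ln\beta-2\kappa)-O(\ln D)$ nats.

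*Step 2: many short entries.* Each ED maps $s$ data bits and a private uniform tag in $\{1,\dots,v\}$ to a non-zero numeral, using a common bijection. The true counts determine the sum of each bit across the EDs, and hence $\sum_kW_k$.

To correct the counts, let $y_k=\sum_j(2K'+1)^jX_{kj}$. Since $|e_j|\le K'$, the integer $\sum_j(2K'+1)^je_j$ determines $e$. Choose $A'$ to separate these integers for $e\in\mathcal B$, with $\ln A'\le2\kappa D+O(\ln D)$. The EDs sum the residues $y_k\bmod A'$ by Step 1, using an $o(1)$ fraction of additional positions. Comparing the result with the estimated counts identifies $e$. ∎

**Remark 1.** Step 1 makes no assumption on the data. If $b\gg\ln K$, the entries can be concatenated with $\lceil\log_2K\rceil$ guard bits each. The rates below then hold for worst-case data.

### C. Error Analysis

Let $\hat S=\|\mathbf r_j\|^2/R$. The ES rounds $\hat S-\sigma^2$ to the nearest integer in $[0,K']$. Then $|e_j|\le2|\hat S-S_j|$, so $\|e_j\|_q=O(\lambda/\sqrt R)=O(1)$ for $1\le\lambda\le\sqrt R$. For $\Gamma\sim\mathrm{Gamma}(n)$, the Chernoff bound gives
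$$\Pr(|\Gamma/n-1|\ge y)\le2e^{-(1-O(y))ny^2/2}. \tag{2}$$

*Many antennas.* Let $\ln^3K\ll R\ll K^2$, $K'=K$, and $\lambda=(1-2\epsilon)\sqrt{R/(8L)}$ for a small fixed $\epsilon$. Then $\ln\beta\sim L$ and $\lambda\gg L$. An error requires $S_j>(1+\epsilon)\lambda$ or $|\Gamma_j/R-1|\ge1/(2(1+\epsilon)\lambda)$. Thus
$$\Pr(e_j\neq0)\le e^{-\Omega(\epsilon^2\lambda)}+e^{-(1+\epsilon)L},$$
and (1) holds. The rate is $(1-o(1))L\lambda/K$. Letting $\epsilon\to0$ gives
$$KC\ge(1-o(1))\sqrt{RL/8}. \tag{3}$$

*Few antennas.* Let $R\le\ln^3K$ exceed a large constant. Take $\lambda=R^{1/3}$ and $K'=\lfloor\lambda e^{\lambda/100}\rfloor\le K$. Splitting at $S_j=3\lambda$ gives
$$\Pr(e_j\ne0)\le e^{-\lambda/3}+2e^{-(1-o(1))\lambda/72}\le\beta^{-1.3}.$$
Serve the $\lceil K/K'\rceil$ groups on disjoint subcarriers. Lemma 1 gives
$$KC=\Omega(\lambda\ln\beta)=\Omega(R^{2/3}). \tag{4}$$
For bounded $R$, time division gives (4).

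### D. One Round of Feedback

Let $\ln K\ll R\ll K^2$, $K'=K$, and $\lambda=(1-4\epsilon)\sqrt{R/(2L)}$. The ES accepts a rounded count if $\hat S\le(1+\epsilon)\lambda$ and $\hat S-\sigma^2$ is within $\epsilon$ of an integer. Otherwise, it requests $n=\lceil16\max(1,\hat S/\lambda)^2\rceil$ repetitions of that subcarrier and rounds the estimate obtained from them.

The event $S_j>(1+\epsilon)\hat S$ has probability $e^{-\Omega(\epsilon^2R)}\le e^{-3L}$. Outside this event, (2) bounds the two kinds of error:

- A wrong acceptance requires $|\Gamma_j/R-1|\ge(1-\epsilon)/((1+\epsilon)^2\lambda)$. This has probability at most $e^{-(1+\epsilon)L}$.
- An error after repetition requires a relative deviation of at least $1/(2(1+\epsilon)\max(\lambda,\hat S))$ with shape $nR$. This has probability at most $e^{-3L}$.

The moment bound is unchanged, so (1) holds. Since $\lambda\to\infty$ and $\lambda/\sqrt R\to0$, a request has probability $o(1)$. As $n$ has a bounded second moment, an $o(1)$ fraction of spare subcarriers suffices by the law of large numbers. Therefore,
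$$KC_{\rm fb}\ge(1-o(1))\sqrt{RL/2}. \tag{5}$$

## IV. Capacity Analysis

The cut-set argument reveals all vectors but one to the ES. It remains valid with feedback, so (5) shows that it cannot match (3). We strengthen it with two lemmas.

**Lemma 2.** *Let $Z$ be independent of $(T,\Theta)$, and let $\Pr(\phi(\Theta,Z)\ne T)\le\delta$. If $Z'$ has the law of $Z$ and is independent of $\Theta$, then $\Pr(\phi(\Theta,Z')\ne T)\le3\delta$.*

*Proof.* Choose $z_0$ with $\Pr(\phi(\Theta,z_0)\ne T)\le\delta$. Then $\Pr(\phi(\Theta,Z)\ne\phi(\Theta,z_0))\le2\delta$. The last probability is unchanged when $Z'$ replaces $Z$. ∎

We apply this with $\Theta$ describing a superposition of many EDs. The disturbance $Z'$ may then depend on one ED's codeword, provided that it stays independent of $\Theta$. The next lemma constructs such a dependence.

**Lemma 3.** *Let $\Psi$ be a function of $\Theta$. Let $\mathcal P$ be a subset of a finite set $\mathcal E$, determined by $(W,\Psi)$. Let $L\ge1$ and $0<\tau_e\le1/8$. There are a set $\mathcal J\subseteq\mathcal P$ determined by $(\mathcal P,\Theta)$, and a set $\mathcal M\subseteq\mathcal E$ generated from $(\mathcal P,\Theta)$ and fresh randomness, such that:*

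*(a) $\mathcal M$ is independent of $\Theta$ and contains each $e$ independently with probability $8\tau_e$;*

*(b) $\mathbb E|\mathcal P\setminus(\mathcal J\cup\mathcal M)|\le\mathbb E|\mathcal P|/L$;*

*(c) $H(\mathcal J|\Psi)+I(\mathcal P,\Theta;\mathcal M)\le\mathbb E\sum_{e\in\mathcal P}\ln(2L/\tau_e)+I(W;\Theta)+1$.*

Appendix A contains the proof. In our applications, $\mathcal P$ lists the pulses of one ED. Almost every pulse is either disclosed in $\mathcal J$ or covered by the mask $\mathcal M$, at a cost of about $\ln(1/\tau_e)$ nats.

**Theorem 1.** *If $K\to\infty$ and $\ln^3K\ll R\ll K^2$, then*
$$C=(1+o(1))\frac{\sqrt{RL/8}}{K}.$$
*Balanced numerals with $\beta\sim\beta^*$ attain this rate. Conversely, consider any scheme without feedback that uses the modulation of Section II-C. If the $K$ numerals in each position are independent and uniform, over all symbols or all non-zero symbols, its rate is at most*
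$$\big(\min\{\beta/\beta^*,\ \beta^*/\beta\}+o(1)\big)\,C .$$

Achievability is (3). The converse, in Appendix C, places a deep fade on each masked pulse.

**Theorem 2.** *If $K\to\infty$ and $\ln K\ll R\ll K^2$, then*
$$C_{\rm fb}=(1+o(1))\frac{\sqrt{RL/2}}{K}.$$
*One round of feedback with $\beta\sim\beta^*/2$ attains this rate.*

Achievability is (5), and the converse is in Appendix B.

**Theorem 3.** *Uniformly for $1\le R\le\ln^3K$, as $K\to\infty$,*
$$\Omega(R^{2/3})\le KC\le O\big(R^{2/3}(\ln\ln K)^{1/3}+(\ln\ln K)^3\big).$$

Achievability is (4). The converse, in Appendix D, makes the other EDs overload the subcarrier of each masked pulse.

Feedback thus doubles the capacity in the range of Theorem 1, while at $R\sim\ln^2K$ it multiplies the capacity by $(\ln K)^{1/6+o(1)}$. With a single antenna and no feedback, no code improves on time division by more than a factor $O((\ln\ln K)^3)$.

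## V. Concluding Remarks

With a suitable base and an arithmetic check, the modulation of [1] is asymptotically optimal among all codes for exact summation when $\ln^3K\ll R\ll K^2$. With fewer antennas, applying it in groups is optimal up to powers of $\ln\ln K$. We have not closed that gap. The results are asymptotic and assume independent fading across subcarriers. Our decoder searches a large error set, so an efficient decoder also remains to be found.

## Appendix A: Proof of Lemma 3

We first condition on $\Theta$. Write $\tau^{\mathcal I}=\prod_{e\in\mathcal I}\tau_e$.

*Partition.* Start with the family $\mathcal F$ of possible values of $\mathcal P$. Choose an inclusion-maximal $\mathcal J$ satisfying
$$\Pr(\mathcal J\subseteq\mathcal P\mid\mathcal P\in\mathcal F)\ge\tau^{\mathcal J}L^{-|\mathcal J|}.$$
The empty set qualifies, so such a set exists. The members of $\mathcal F$ containing $\mathcal J$ form one piece. Remove that piece and repeat. This defines $\mathcal J$ as a function of $\mathcal P$.

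Let $\mathcal P'=\mathcal P\setminus\mathcal J$. Maximality gives, within each piece and hence overall,
$$\Pr(\mathcal I\subseteq\mathcal P')\le\tau^{\mathcal I}L^{-|\mathcal I|}\quad\text{for all }\mathcal I. \tag{6}$$
A piece chosen when mass $\rho$ remains has probability at least $\rho\,\tau^{\mathcal J}L^{-|\mathcal J|}$. The average of $\ln(1/\rho)$ is at most $\int_0^1\ln(1/y)\,dy=1$. Hence
$$H(\mathcal J)\le\mathbb E\sum_{e\in\mathcal J}\ln(L/\tau_e)+1. \tag{7}$$

*Second moment.* Let $\mathcal D$ contain each $e$ independently with probability $\tau_e$, and denote its law by $\nu$. Put $\mathcal V=\mathcal P'\cup\mathcal D$. Given $\mathcal P'$, the density of $\mathcal V$ relative to $\nu$ is $\mathbf 1\{\mathcal P'\subseteq\mathcal V\}/\tau^{\mathcal P'}$. Thus
$$I(\mathcal P;\mathcal V)\le\mathbb E\sum_{e\in\mathcal P'}\ln(1/\tau_e). \tag{8}$$
Let $\mathcal P''$ be an independent copy of $\mathcal P'$. Jensen's inequality over $\mathcal D$, followed by (6), gives
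$$D(P_{\mathcal V}\|\nu)\le\mathbb E\ln\mathbb E_{\mathcal P''}\big[1/\tau^{\mathcal P'\cap\mathcal P''}\big]\le\mathbb E\ln\sum_{\mathcal I\subseteq\mathcal P'}L^{-|\mathcal I|}\le\frac{\mathbb E|\mathcal P|}{L}.$$

*Coupling.* Order $\mathcal E$. Let $\pi_e$ be the probability that $e\in\mathcal V$, given the restriction of $\mathcal V$ to earlier elements. If $e\in\mathcal V$, put it in $\mathcal M$ with probability $\min(1,8\tau_e/\pi_e)$. Otherwise, use probability $(8\tau_e-\pi_e)_+/(1-\pi_e)$. Given all earlier outcomes, $e\in\mathcal M$ has probability exactly $8\tau_e$. This proves (a).

The event $e\in\mathcal V\setminus\mathcal M$ has conditional probability $(\pi_e-8\tau_e)_+$. For $\pi\ge8\tau$, the binary divergence satisfies $d(\pi\|\tau)\ge\pi\ln(\pi/\tau)-\pi\ge\pi$. The chain rule gives $\mathbb E|\mathcal V\setminus\mathcal M|\le D(P_{\mathcal V}\|\nu)$, which proves (b).

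Finally, average (7) and (8) over $\Theta$. Part (c) follows from $I(\mathcal P,\Theta;\mathcal M)\le I(\mathcal P;\mathcal V|\Theta)$ and
$$H(\mathcal J|\Psi)-H(\mathcal J|\Theta)\le I(\mathcal P;\Theta|\Psi)+H(\mathcal J|\mathcal P)\le I(W;\Theta)+\mathbb E|\mathcal P|\ln2.\qquad∎$$

## Appendix B: Common Estimates and Proof of Theorem 2

In all converses, we fix the randomness of the scheme. The resulting inequalities are linear in $\delta$ and can be averaged afterwards.

For an integer variable $F\ge0$ and $s\ge1$,
$$H(F)\le2e^{-s}+s\Pr(F>0)+2\,\mathbb E\ln(1+F). \tag{9}$$
This follows by comparison with the law giving mass $e^{-s}/(d(d+1))$ to each $d\ge1$.

If $\ln S$ lies in an interval of length $O(\ln K)$ and $\Gamma\sim\mathrm{Gamma}(n)$ is independent of $S$, then
$$I(S;S\Gamma)\le\ln n+\ln\ln K+O(1). \tag{10}$$
Indeed, rounding $\ln S$ to a grid of spacing $1/n$ changes the output law by a divergence of at most one.

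For a fixed ED $k$, define
$$S_j^0=S_j-X_{kj},\qquad z_{kj}=\sqrt R\,X_{kj}/S_j,\qquad a_j=\sqrt R\ln(S_j/S_j^0).$$
We write $z_j$ for $z_{kj}$. For every $j$,
$$\sum_kz_{kj}\le\sqrt R. \tag{11}$$
If $z_j\le\sqrt R/2$, then $z_j\le a_j\le z_j+z_j^2/\sqrt R$. In all cases $a_j=O(\sqrt R\ln K)$. Hence $\ln(1+a_j)=O(z_j)$ when $R\ge\ln K$.

The density of $\sqrt R\ln(\Gamma_j/R)$ is $g(y)=g(0)e^{-\psi(y)}$, where
$$\psi(y)=R\big(e^{y/\sqrt R}-1-y/\sqrt R\big).$$
Stirling's formula gives $1/3\le g(0)\le1$. The function $\psi$ is convex. It is at most $y^2/2$ for $y\le0$ and at least $y^2/2$ for $y\ge0$. Also, $D(g(\cdot-y)\|g)=\psi(y)$.

*Converse of Theorem 2.* Let $W_{-k}$ denote the data of the other EDs. Fano's inequality gives
$$(1-\delta)B-\ln2\le\sum_jI(W_k;\mathbf r_j\mid W_{-k},\mathbf r_1,\dots,\mathbf r_{j-1}).$$
The conditioning determines $S_j^0$. Put $F_j=\lfloor a_j\rfloor\mathbf 1\{z_j>\sqrt{2L}\}$. The $j$th term is at most $H(F_j)+\mathbb E\psi(a_j-F_j)$. By (9) with $s=L$, this is at most
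$$(1+o(1))\,\mathbb E\min(z_j^2/2,L)+O(\mathbb Ez_j)+2e^{-L}.$$
Now use $\min(z^2/2,L)\le z\sqrt{L/2}$ and $Ke^{-L}=\sqrt R$. Summing over $k$ with (11) gives $KC_{\rm fb}\le(1+o(1))\sqrt{RL/2}+O(\sqrt R)$. ∎

## Appendix C: Proof of Theorem 1

*Step 1: splitting the fading.* Let $m=K^2R(R+1)$. Write $\Gamma_j=\Gamma_j'U_j$ with independent $\Gamma'_j\sim\mathrm{Gamma}(m+R+1)$ and $U_j\sim\mathrm{Beta}(R,m+1)$. The density of $mU_j$ is at most $\prod_{i=1}^R(1+i/m)$ times the $\mathrm{Gamma}(R)$ density. Therefore $\zeta_j=\sqrt R\ln(mU_j/R)$ has a density
$$f\le e^{1/K^2}g. \tag{12}$$

Let $u$ be independent and uniform on $[0,1)$. Define
$$\Psi_j=\lfloor\sqrt L\ln(S_j/\sigma^2)+u\rfloor,\qquad\Psi=(u,(\Psi_j)_j),\qquad\Theta=(\Psi,(S_j\Gamma_j')_j).$$
The received energies are functions of $(\Theta,\zeta)$. By independence of the data and (10),
$$\sum_kI(W_k;\Theta)\le I(W_1,\dots,W_K;\Theta)=O(N\ln K). \tag{13}$$

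*Step 2: classifying the pulses.* Fix $k$ and let $\Xi=(W_{-k},\Gamma',u)$, which is independent of $W_k$. Given $\Xi$, the energies are equivalent to $Y_j=a_j+\zeta_j$. Define
$$\bar S_j=\sigma^2e^{(\Psi_j+1-u)/\sqrt L},\qquad i_j=\lfloor\sqrt R\,X_{kj}/\bar S_j\rfloor,\qquad i_{\max}=\lfloor\sqrt{8L}\rfloor.$$
Since $S_j<\bar S_j\le e^{1/\sqrt L}S_j$, we have $i_j\le z_j\le a_j$. For large $K$, we also have $a_j\le i_j+8$ whenever $i_j\le i_{\max}$. Put
$$\mathcal P=\{(j,i_j):1\le i_j\le i_{\max}\},\qquad F_j=\lfloor a_j\rfloor\mathbf 1\{i_j>i_{\max}\}.$$
The set $\mathcal P$ is determined by $(W_k,\Psi)$.

*Step 3: placing the fades.* Let $\Phi$ be the distribution function of $f$. Integrating $g$ over $[-i/2-1,-i/2]$ gives at least $\frac13e^{-(i/2+1)^2/2}$. For $i\le i_{\max}$, this is much larger than $K^{-2}$. By (12), $f$ and $g$ are within $2/K^2$ in total variation. Hence
$$\tau_{(j,i)}:=\frac{\Phi(-i/2)}{16\,i_{\max}}\quad\text{satisfies}\quad\ln\frac{2L}{\tau_{(j,i)}}\le\frac{i^2}8+O(i+\ln L). \tag{14}$$

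Apply Lemma 3 with $W=W_k$ and these weights. Let $\ell_j$ be the largest $i$ with $(j,i)\in\mathcal M$, or zero if there is none. Then $p_i:=\Pr(\ell_j\ge i)\le\Phi(-i/2)/2$ for $i\ge1$. Draw $V_j$ uniformly from $(p_{\ell_j+1},p_{\ell_j})$, and replace $\zeta_j$ by $\Phi^{-1}(V_j)$.

The new $\zeta$ has independent entries with density $f$ and is independent of $\Theta$. If $(j,i)\in\mathcal M$, then $\zeta_j\le-i/2$. If $\ell_j=0$, the conditional density of $\zeta_j$ is at most $3g$. By Lemma 2 and Fano's inequality, under the new law,
$$(1-3\delta)B-\ln2\le I(W_k;Y|\Xi). \tag{15}$$

*Step 4: bounding the information.* Disclose $(\Psi,\mathcal J,F)$, which is a function of $(W_k,\Xi)$. Let $\hat a_j=i_j$ if $(j,i_j)\in\mathcal J$, and $\hat a_j=F_j$ otherwise. Put $\rho_j=a_j-\hat a_j\ge0$. Comparing the conditional law of $Y$ with $\prod_jg(y_j-\hat a_j)$ and using (12), we obtain
$$\begin{aligned}I(W_k;Y|\Xi)\le{}&H(\Psi|\Xi)+H(F)+H(\mathcal J|\Psi)+I(\mathcal P,\Theta;\mathcal M)\\&+\frac N{K^2}+\sum_j\mathbb E\big[\psi(\zeta_j+\rho_j)-\psi(\zeta_j)\big].\end{aligned} \tag{16}$$
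Here we used $I(W_k,\Xi;\zeta)\le I(\mathcal P,\Theta;\mathcal M)$.

Consider the last sum. For $\rho_j\le\sqrt R$, convexity bounds its $j$th term by $\rho_j\psi'((\zeta_j)_++\rho_j)$. Given $(W_k,\Xi,\mathcal M)$, the variable $\zeta_j$ is either negative or has density at most $3g$. Since $\psi'(y)\le ye^{y/\sqrt R}$ for $y\ge0$, the conditional mean is $O(\rho_j+\rho_j^2)$. There are four cases:

- If $i_j=0$, then $\rho_j=O(z_j)$ and $z_j=O(1)$. The cost is $O(z_j)$.
- If $i_j>i_{\max}$ or the pulse is in $\mathcal J$, then $\rho_j\le8$ and $z_j\ge1$. The cost is $O(z_j)$.
- A pulse in $\mathcal P\setminus(\mathcal J\cup\mathcal M)$ costs $O(L)$. By Lemma 3(b), these pulses cost $O(\mathbb E|\mathcal P|)$ in total, and $|\mathcal P|\le\sum_jz_j$.
- A pulse in $(\mathcal P\setminus\mathcal J)\cap\mathcal M$ has $\zeta_j\le-i_j/2$. By convexity, it costs at most
$$\psi(i_j/2+8)-\psi(-i_j/2)=O(i_j+i_j^3/\sqrt R)=O(z_j).$$

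The last sum in (16) is therefore $O(\sum_j\mathbb Ez_j)$.

Next, $\Psi_j$ differs from the value computed with $S_j^0$ with probability at most $2\sqrt{L/R}\,\mathbb Ez_j$. The difference is a non-negative integer of size $O(\sqrt L\ln K)$. Since $R\ge\ln^3K$, (9) with $s=L$ gives
$$H(\Psi_j|\Xi)\le2e^{-L}+O(\mathbb Ez_j),$$
$$H(F_j)\le2e^{-L}+L\Pr(i_j>i_{\max})+O(\mathbb Ez_j).$$
Combining these bounds with Lemma 3(c) and (14)–(16) yields
$$(1-3\delta)B\le\sum_j\mathbb E\big[\min(z_j^2/8,L)+O(\ln L)z_j\big]+O(Ne^{-L})+I(W_k;\Theta)+O(1).$$
Sum over $k$ and use (11) and (13):
$$(1-3\delta)KB\le\sum_{j,k}\mathbb E\min(z_{kj}^2/8,L)+O(N\sqrt R\ln L+K). \tag{17}$$
As $\min(z^2/8,L)\le z\sqrt{L/8}$, we conclude that $KC\le\sqrt{RL/8}+O(\sqrt R\ln L)$.

*Step 5: uniqueness of the base.* For $\beta\ge\beta^*$, counting codewords bounds the rate by $\ln\beta/(\beta-1)\le(\beta^*/\beta+o(1))C$.

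For $\beta\le\beta^*$, the count $K_j$ is binomial with mean at least $K/\beta\to\infty$. If $K_j\ge1$, then
$$\sum_kz_{kj}^2\le\frac R{K_j}\le\frac R{K_j+1}+\frac{3R}{(K_j+1)(K_j+2)}.$$
Hence $\mathbb E\sum_kz_{kj}^2\le(1+o(1))R\beta/K$. By (17), the rate is at most $R\beta/(8K^2)+o(C)=(\beta/\beta^*+o(1))C$. ∎

## Appendix D: Proof of Theorem 3

Here $L\sim\ln K$. Put $c=\lceil\max\{\ln L,(R/\ln L)^{1/3}\}\rceil=O(L)$. It suffices to prove that $KC=O(c^2\ln L+R/c)$.

*Step 1: energy classes.* A pulse $X_{kj}>\sigma^2/c$ has class $e=(j,i)$, where $i=\lceil\log_2X_{kj}\rceil$. There are $O(L)$ classes per subcarrier. Let $\mu_e$ be the expected number of EDs with $X_{kj}>2^{i-1}$, and let $\mathcal E=\{e:\mu_e\le64c\}$. Let $\mathcal P_k\subseteq\mathcal E$ list the classes in $\mathcal E$ used by ED $k$. Considering the smallest such class on each subcarrier gives
$$\sum_k\mathbb E|\mathcal P_k|\le64cN. \tag{18}$$

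*Step 2: removing predictable classes.* Give each element of $\mathcal P_k$ an independent exponential clock of rate one. Let $\mathcal U_k(t)$ be the set of elements whose clocks have rung by time $t$, and put
$$m_{ke}(t)=\Pr\big(e\in\mathcal P_k\setminus\mathcal U_k(t)\mid\mathcal U_k(t)\big).$$
The past ringing times carry no further information about $\mathcal P_k$. Thus $m_{ke}(t)$ is the conditional intensity with which $e$ rings. Define
$$\Lambda_{ke}=\int_0^{1/L}m_{ke}(t)\,\mathbf 1\{m_{ke}(t)\le L^{-4}\}\,dt,\qquad\mathcal E_1=\Big\{e\in\mathcal E:\sum_k\mathbb E\Lambda_{ke}\ge L^{-3}\Big\}.$$

With $h$ the binary entropy function, every $t$ satisfies
$$H(\mathcal P_k\setminus\mathcal E_1)\le H(\mathcal U_k(t))+\sum_{e\in\mathcal E\setminus\mathcal E_1}\mathbb E\,h(m_{ke}(t)).$$
Average over $t\in[0,1/L]$ and sum over $k$. We use $h(p)\le p\ln(e/p)$ and $h(p)\le2p\ln K+K^{-2}$.

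- Since $\Pr(e\in\mathcal U_k(t))\le\Pr(e\in\mathcal P_k)/L$, the first terms total $O(cN)$.
- The terms with $m_{ke}>L^{-4}$ total $O(cN\ln L)$.
- The other terms total $O(N)$, by the definition of $\mathcal E_1$ and $|\mathcal E|=O(NL)$.

Therefore,
$$\sum_kH(\mathcal P_k\setminus\mathcal E_1)=O(cN\ln L). \tag{19}$$

*Step 3: extracting independent overloads.* Assign each ED independently and equiprobably to $\mathcal K_1$ or $\mathcal K_2$. All constructions below are conditional on this partition, and we average over it at the end.

Run the clocks of the EDs in $\mathcal K_2$ one ED after another, each for time $1/L$. For each $e\in\mathcal E_1$, count the rings that occur while $m_{ke}(t-)\le L^{-4}$. Each ED contributes at most one, and the final compensator is $\Lambda_e=\sum_{k\in\mathcal K_2}\Lambda_{ke}$.

Meyer's theorem [21] states that counting processes with no common jumps and continuous compensators tending to infinity become independent unit Poisson processes when each is time-changed by its compensator. We apply it after appending independent Poisson processes to ours. It gives independent unit Poisson processes $\Pi_e$ such that at least $\Pi_e(\Lambda_e)$ EDs of $\mathcal K_2$ use class $e$.

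Including the randomness of the partition, $\Lambda_e$ is a sum of independent terms in $[0,L^{-5}]$, and its mean is at least $L^{-3}/2$. The Chernoff bound gives $\Pr(\Lambda_e<L^{-3}/4)\le e^{-L^2/16}$. Define
$$\mathcal M_0=\{e\in\mathcal E_1:\Pi_e(L^{-3}/4)\ge2c\}.$$
This set contains each $e$ independently with a common probability $8\tau$, where $\ln(1/\tau)=O(c\ln L)$. Moreover,
$$\Pr(e\in\mathcal M_0\text{ and fewer than }2c\text{ EDs of }\mathcal K_2\text{ use }e)\le e^{-L^2/16}. \tag{20}$$

*Step 4: placing the overloads.* Let $\Theta$ be the part of the received signal due to $\mathcal K_1$ and the noise. By (10),
$$\sum_{k\in\mathcal K_1}I(W_k;\Theta)=O(N\ln L). \tag{21}$$
Fix $k\in\mathcal K_1$. Apply Lemma 3 to $\mathcal P=\mathcal P_k\cap\mathcal E_1$, with $W=W_k$, constant $\Psi$, and weights $\tau$. Redraw $W_{\mathcal K_2}$ from its conditional law given $\mathcal M_0=\mathcal M$, and transmit it through fresh fading.

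The data and signal of $\mathcal K_2$ have their original law and are independent of $\Theta$. Lemma 2, with $T=\sum_{l\in\mathcal K_1}W_l$, and Fano's inequality give
$$(1-3\delta)B-\ln2\le I(W_k;W_{\mathcal K_2},\mathbf r\mid W_{\mathcal K_1\setminus\{k\}}). \tag{22}$$

Put $I_k=I(\mathcal P,\Theta;\mathcal M)$, so that $I(W_{\mathcal K_1},\Theta;W_{\mathcal K_2})\le I_k$. Define
$$F_j=\lfloor c\ln(S_j/S_j^0)\rfloor,\qquad\tilde S_j=S_j^0e^{F_j/c}.$$
Given all the data, let $P$ be the new law of $\mathbf r$. Let $G$ and $\tilde G$ be the product Gaussian laws with variances $S_j$ and $\tilde S_j$. Data processing gives $\mathbb ED(P\|G)\le I(\Theta;W_{\mathcal K_2}|W_{\mathcal K_1})\le I_k$. The variational formula for divergence gives
$$D(P\|\tilde G)\le2D(P\|G)+\ln\mathbb E_G\frac{dG}{d\tilde G}.$$
Since $0\le\ln(S_j/\tilde S_j)\le\min\{1/c,\ 2X_{kj}/S_j\}$,
$$\ln\mathbb E_G\frac{dG}{d\tilde G}=-R\sum_j\ln\big(1-(S_j/\tilde S_j-1)^2\big)\le\frac{4R}c\sum_j\frac{X_{kj}}{S_j}.$$
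The right side of (22) is therefore at most
$$3I_k+H(F)+\frac{4R}c\sum_j\mathbb E\frac{X_{kj}}{\sigma^2+\sum_{l\in\mathcal K_1}X_{lj}}. \tag{23}$$
The last term is unaffected by the redrawing. Its sum over $k\in\mathcal K_1$ is at most $4RN/c$.

*Step 5: describing $F$.* First describe $\mathcal P_k\setminus\mathcal E_1$ and $\mathcal J$. For each pulse in these lists, $F_j=O(L^2)$ costs a further $O(\ln L)$ nats.

If $F_j>0$, then $X_{kj}>S_j^0/c$. Such a pulse has a class $e=(j,i)$, and fewer than $2c$ other EDs have energy above $2^{i-1}$ on that subcarrier. If the pulse is unlisted, one of three cases holds. We bound the expected number in each case, summed over $k$.

- *$e\notin\mathcal E$.* Apply the Chernoff bound to the other EDs of $\mathcal K_1$. Each class contributes at most $\mu_e e^{-(\mu_e-1)/16}=O(L^{-3})$, for a total of $O(N/L^2)$.
- *$e\in\mathcal P\setminus(\mathcal J\cup\mathcal M)$.* Lemma 3(b) and (18) give $O(cN/L)$.
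- *$e\in\mathcal M$.* The pair $(\mathcal M,W_{\mathcal K_2})$ has the law used in (20). The total is $O(KNLe^{-L^2/16})=O(N/L)$.

By (9) with $s=2\ln K$, the unlisted entries of $F$ cost $O(cN)$ in total. Lemma 3(c), (18), (19), and (21) now give
$$\mathbb E\sum_{k\in\mathcal K_1}\big(3I_k+H(F)\big)=O(Nc^2\ln L+K).$$
Sum (22) over $k\in\mathcal K_1$, and use (23) and $\mathbb E|\mathcal K_1|=K/2$. We obtain
$$(1-3\delta)KB=O\big(N(c^2\ln L+R/c)+K\big),$$
which proves the theorem. ∎

## References

[1] A. Şahin, "Over-the-air computation based on balanced number systems for federated edge learning," arXiv:2210.07012.

[2] M. Goldenbaum and S. Stańczak, "Robust analog function computation via wireless multiple-access channels," *IEEE Trans. Commun.*, 2013.

[3] M. Dahl, Z. Chen, and E. G. Larsson, "A unified framework for unbiased non-coherent over-the-air computation," arXiv:2605.28453.

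[4] H. Chen and Z. Bozorgasl, "Resource-element energy difference for noncoherent over-the-air federated learning," arXiv:2605.07263.

[5] S. M. Azimi-Abarghouyi, "Occupancy-domain over-the-air computation," arXiv:2609.11289.

[6] G. Mergen and L. Tong, "Type based estimation over multiaccess channels," *IEEE Trans. Signal Process.*, 2006.

[7] M. Martinez-Gost and A. Pérez-Neira, "Type-based over-the-air computation," arXiv:2610.32343.

[8] M. Egger, C. Hofmeister, C. Kaya, R. Bitar, and A. Wachter-Zeh, "Scalable and reliable over-the-air federated edge learning," arXiv:2407.11807.

[9] J. Körner and K. Marton, "How to encode the modulo-two sum of binary sources," *IEEE Trans. Inf. Theory*, 1979.

[10] B. Nazer and M. Gastpar, "Computation over multiple-access channels," *IEEE Trans. Inf. Theory*, 2007.

[11] A. Khisti, B. Hern, and K. Narayanan, "On modulo-sum computation over an erasure multiple access channel," arXiv:1206.3138.

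[12] D. T. Brown, "Error detecting and correcting binary codes for arithmetic operations," *IRE Trans. Electron. Comput.*, 1960.

[13] G. D. Forney, "Exponential error bounds for erasure, list, and decision feedback schemes," *IEEE Trans. Inf. Theory*, 1968.

[14] H. Sato, "An outer bound to the capacity region of broadcast channels," *IEEE Trans. Inf. Theory*, 1978.

[15] R. Alweiss, S. Lovett, K. Wu, and J. Zhang, "Improved bounds for the sunflower lemma," *Ann. of Math.*, 2021.

[16] A. Rao, "Coding for sunflowers," arXiv:1909.04774.

[17] E. Mossel, J. Niles-Weed, N. Sun, and I. Zadik, "A second moment proof of the spread lemma," preprint, 2022.

[18] M. Göös, T. Pitassi, and T. Watson, "Query-to-communication lifting for BPP," *Proc. FOCS*, 2017.

[19] K. Marton, "Bounding $\bar d$-distance by informational divergence: A method to prove measure concentration," *Ann. Probab.*, 1996.

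[20] M. Nair, "On Chebyshev-type inequalities for primes," *Amer. Math. Monthly*, 1982.

[21] P.-A. Meyer, "Démonstration simplifiée d'un théorème de Knight," *Séminaire de Probabilités V*, 1971.
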